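\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}

\title{\b<br>fseries Nodes Minus Edges: Assumption-lean Standard Errors\\ for Sparse Network-linked Data}
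\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study standard errors for regression with covariates computed from a single network drawn from a sparse graphon. When the average degree is bounded, the noise in these covariates does not vanish, the graphon cannot in general be learned, and the network jackknife is inconsistent. We show that one formula nevertheless gives the correct variance: the leave-one-node-out jackknife minus the leave-one-edge-out jackknife. It has no tuning parameter. It applies to any statistic, however nonlinear, for which the effect of deleting a node is approximately determined by a small neighborhood of that node. We prove finite-sample bounds for this estimator and for the normal approximation.

The result yields asymptotically exact, full-sample confidence intervals for the projection parameter. We verify its conditions for arbitrary neighborhood statistics at bounded or subpolynomial degree, for smooth message-passing and equilibrium features at every sparsity level, and for spectral embeddings when the degree grows faster than $\log n$. We also show that no consistent variance estimator exists once outcomes may be transmitted along edges.
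\end{abstract}

\section{Introduction}
Regression studies of students, firms or proteins often include covariates that describe a unit's place in a network. Examples are its degree, the average attribute of its neighbors, its spectral embedding and the output of a graph neural network. Such a regression is rarely correctly specified. For independent observations, the sandwich estimator \cite{white} handles misspecification with one formula, whatever the covariates are. Network covariates make the observations dependent, and their standard errors have so far been derived one class at a time.

Li, Chakraborty and Lunde \cite{lcl} developed an assumption-lean framework for this problem. They give one bootstrap for subgraph frequencies, another for spectral embeddings, and a down-sampling scheme, with a slower rate, for other covariates. In all three the average degree $\lambda_n$ must diverge, so that the randomness of the edges becomes negligible. In many networks, however, a typical node has only a few neighbors. Edge noise then contributes a constant fraction of the variance. Simulating from a fitted model is not a general remedy, since even two-block graphons can be impossible to estimate at bounded degree \cite{mns}.

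We show that there is a general formula. Let $F$ be a statistic on the scale of a sum over the $n$ nodes. Let $D_iF$ be the amount by which it decreases when node $i$ is deleted, and let $D_eF$ be the same for an edge $e$. With $\overline D=n^{-1}\sum_iD_iF$, define
\begin{equation}\label{eq:euler}
\widehat\sigma^2=J_V-J_E,\qquad
J_V=\frac1n\sum_{i}(D_iF-\overline D)^2,\qquad
J_E=\frac1n\sum_{e}(D_eF)^2 .
\end{equation}
Our main theorem states that $\widehat\sigma^2$ estimates $\var(F)/n$ consistently, and that $F$ is asymptotically normal, whenever the influence $D_iF$ is approximately local.

The reason is combinatorial. The Hoeffding components of $F$ are indexed by graphs. The node jackknife counts each component once for each of its nodes, and the edge jackknife counts it once for each of its edges. Their difference therefore weights the component by its Euler characteristic, which equals one for a tree. We prove that components with any other Euler characteristic are negligible, and we call \eqref{eq:euler} the \emph{Euler jackknife}. Table~\ref{tab} summarizes the consequences for regression.

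\begin{table}[ht]
\centering\small
\caption{Comparison with existing guarantees. Our results concern the projection $\widetilde\beta$ on the observed covariates. In the last three rows, those of \cite{lcl} concern the projection $\beta^*$ on latent covariates.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Covariate & Li et al.\ \cite{lcl} & Euler jackknife (full sample)\\ \hline
Acyclic subgraph counts & $\lambda_n\to\infty$ & $\lambda_n\le n^{o(1)}$, including bounded\\ \hline
Other neighborhood statistics & down-sampling, vanishing noise & $\lambda_n\le n^{o(1)}$, including bounded\\ \hline
Neighborhood averages & $o(\lambda_n^{1/2})$ observations & every $\lambda_n$\\ \hline
Spectral embeddings & $\lambda_n=\omega(n^{1/2}\log^{2c}n)$ for root-$n$ & $\lambda_n=\omega(\log n)$\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}
Efron and Stein \cite{es} showed that the jackknife is biased upward, and iterated jackknives give alternating corrections \cite{bh}. Lin, Lunde and Sarkar \cite{lls} proved that the network jackknife is conservative in expectation, and that it is consistent for subgraph counts when the degree diverges fast enough.

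The closest earlier estimators concern statistics of a fixed polynomial form. For sums over dyads, \eqref{eq:euler} is essentially the dyadic-robust estimator \cite{fg,asa}, which removes the double counting of each dyad. Matsushita and Otsu \cite{mo1,mo2} modify jackknife empirical likelihood for edge and subgraph densities in very sparse graphs. Our point is that the single correction $J_E$ suffices for nonlinear statistics of every order. Network HAC estimators \cite{kms} address a different quantity, the variance conditional on the graph.

Among recent results for graphons, Li and Lunde \cite{ll} prove a central limit theorem for linear spatial autoregressions when the degree is at least logarithmic. Lunde \cite{lunde} treats nonlinear equilibria down to bounded degree, with inference based on subsamples. Neither gives a consistent full-sample variance estimator at bounded degree.

Our locality condition is a form of the stabilization of add-one costs \cite{py}. Conditions of this kind are known to give normal limits in several sparse graph models \cite{br,cao,lm}; what we add is a formula for the variance that can be evaluated on one observed network. The decomposition indexed by graphs, and the role of trees for sparse subgraph counts, go back to \cite{jn,janson}. The pattern ``node term minus edge term'' is that of the Bethe free energy, and appears in nonrigorous cavity calculations of large deviations \cite{rivoire}.

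\subsection{Our Contribution and Organization}
Section~\ref{sec:setup} describes the model and the target. Section~\ref{sec:main} states the main theorem and applies it to regression. To our knowledge, it gives the first consistent variance estimator for a general class of nonlinear statistics under a graphon of bounded degree. Section~\ref{sec:contagion} takes up the question, raised in \cite{lcl}, of data that are only finitely exchangeable. We show that consistent variance estimation can then be impossible. All proofs are in the Supplementary Material.

\section{Problem Setup}\label{sec:setup}
\subsection{Network-linked Data and Deletion Operators}
We use the model of \cite{lcl}, but allow the degree to be bounded.

\begin{assumption}[Independent Triples and Sparse Graphon]\label{as}
The triples $\tau_i=(Y_i,X_i,\xi_i)$, $i\in[n]$, are i.i.d., with $\xi_i$ uniform on $[0,1]$. Independently, $(\eta_{ij})_{i<j}$ are i.i.d.\ uniform. The undirected graph $G$ has no loops, and
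\[
A_{ij}=\ind\{\eta_{ij}\le p_{ij}\},\qquad p_{ij}=\rho_nw(\xi_i,\xi_j)\le\bar p:=\rho_n\|w\|_\infty\le1,
\]
where $w\ge0$ is symmetric and integrates to one. We write $\lambda_n=n\rho_n$.
\end{assumption}

We observe $A$ and $O_i=(Y_i,X_i)$. A \emph{statistic} $F$ is a square-integrable function of a graph with node marks $\tau_i$ that is invariant under relabeling. It may depend on $n$. For a node $i$ and a pair $e=ij$, put
\[
D_iF=F(G)-F(G-i),\qquad D_eF=D_{ij}F=F(G)-F(G-e).
\]
Thus $D_eF=0$ if $e$ is not an edge. If $F$ involves only observed quantities, then so does \eqref{eq:euler}.

Let $d_i$ be the degree of $i$. Let $B_r(i)$ be the marked subgraph induced on the nodes within distance $r$ of $i$, rooted at $i$, and let $|B_r(i)|$ be its number of nodes. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

\subsection{The Projection Parameter}
Let $\widehat Z_i$ be a network covariate and let $\widehat L_i=(X_i,\widehat Z_i)$. Put $\widehat\Lambda=n^{-1}\sum_i\widehat L_i\widehat L_i^\T$ and $\widehat\gamma=n^{-1}\sum_i\widehat L_iY_i$, with expectations $\widetilde\Lambda$ and $\widetilde\gamma$. The OLS estimator and its target are
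\[
\widehat\beta=\widehat\Lambda^{-1}\widehat\gamma,\qquad \widetilde\beta=\widetilde\Lambda^{-1}\widetilde\gamma .
\]
This is the first of the two targets in \cite{lcl}. It gives the best linear predictor of the response from the covariates actually used. It remains meaningful at bounded degree, where a covariate need not be close to any function of $\xi_i$.

\section{Main Results}\label{sec:main}
\subsection{Inference for Statistics with Local Influence}

\begin{definition}[Local Influence]\label{def}
A statistic $F$ has local influence with parameters $(r,K,M,\delta)$ if $\|D_1F\|_2\le K\le M$ and there is a function $f$ of $B_r(1)$, invariant under relabeling, such that $|f|\le M$ and $h=D_1F-f$ satisfies
\[
E(h^2)+E\sum_{j\ne1}(D_{1j}h)^2\le\delta^2 .
\]
Set $b=(1+n\bar p)\,\bigl\||B_r(1)|\bigr\|_6$ if $r\ge1$, and $b=1$ if $r=0$. Define
\[
\eps=K\delta+M^2b^3n^{-1/2}.
\]
\end{definition}

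The statistic itself need not be local, smooth or a sum. The function $f$ may involve latent positions. Neither $f$ nor $r$ enters the estimator. Our main result is the following, in which $d_W$ is the Wasserstein distance.

\begin{theorem}[Validity of the Euler Jackknife]\label{thm:main}
Suppose that Assumption~\ref{as} holds, $n\ge2$, and $F$ has local influence with $0<\eps\le K^2$. Let $\sigma^2=\var(F)/n$. There is an absolute constant $C$ such that:
\begin{enumerate}
\item[(a)] $E|\widehat\sigma^2-\sigma^2|\le C\eps$;
\item[(b)] $\bigl|\var(D_1F)-\frac12E\sum_{j\neq1}(D_{1j}F)^2-\sigma^2\bigr|\le C\eps$;
\item[(c)] $d_W\bigl\{(F-EF)/(n^{1/2}\sigma),\,N(0,1)\bigr\}\le CK\eps/\sigma^3$ if $\sigma>0$.
\end{enumerate}
\end{theorem}

Because $C$ is absolute, the graphon and the law of the triples may change with $n$. No rank, smoothness or identifiability condition is imposed. At bounded degree, the hypotheses reduce to a third moment and a qualitative form of locality.

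\begin{corollary}[Bounded Degree]\label{cor}
Suppose that $n\bar p=O(1)$, $E|D_1F|^3=O(1)$ and
\[
\lim_{r\to\infty}\limsup_{n\to\infty}E\bigl|D_1F-E\{D_1F\mid B_r(1)\}\bigr|=0 .
\]
Then Theorem~\ref{thm:main} applies with $K=O(1)$ and $\eps\to0$. In particular $E|\widehat\sigma^2-\sigma^2|\to0$. If also $\liminf\sigma>0$, then $(F-EF)/(n^{1/2}\widehat\sigma)\to N(0,1)$ in distribution.
\end{corollary}

The theorem also identifies the slack in the network Efron--Stein inequality of \cite{lls}: to first order, the node jackknife exceeds the true variance by $J_E$.

\begin{example}[Isolated Nodes]
Let $w=1$ and $\lambda_n=\lambda$, and let $F$ count isolated nodes. With $x=e^{-\lambda}$,
\[
J_V\to x-x^2+\lambda x+2\lambda x^2,\qquad J_E\to\lambda x+\lambda x^2\qquad\text{in probability}.
\]
The difference, $x-x^2+\lambda x^2$, is the classical limiting variance. For large $\lambda$, the node jackknife alone is too large by a factor of about $1+\lambda$.
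\end{example}

\begin{remark}\label{rem:cycles}
Some bound on the neighborhood size $b$ is necessary. Let $F$ count triangles, with $w=1$ and $\lambda_n=n^{1/3}$. Then $\sigma^2\to1/6$, whereas the node and edge terms in part (b) both tend to $1/2$. A triangle has Euler characteristic zero.
\end{remark}

\subsection{Asymptotics of the OLS Estimator}
Let $\Psi$ be the vector of entries of $n\widehat\Lambda$ and $n\widehat\gamma$. These are sums over nodes. After a deletion, we sum over the remaining nodes and recompute their network covariates.

\begin{condition}[Local Influence of the Design]\label{cond}
The coordinates of $\Psi$ have local influence with common parameters $(r,K,M,\delta)$, which may depend on $n$, such that $K\ge1$ and $K\eps\to0$.
\end{condition}

Fix a vector $a$, and define $v$ by the identity $v^\T\Psi=na^\T\widetilde\Lambda^{-1}(\widehat\gamma-\widehat\Lambda\widetilde\beta)$. Obtain $\widehat v$ from $v$ by replacing $(\widetilde\Lambda,\widetilde\beta)$ with $(\widehat\Lambda,\widehat\beta)$. Let $\widehat\sigma_a^2$ be \eqref{eq:euler} for $\widehat v^\T\Psi$, with $\widehat v$ held fixed during the deletions. The regression is therefore fitted only once. Without network covariates, $J_E=0$ and $\widehat\sigma_a^2$ is the usual sandwich estimator.

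\begin{theorem}[Exact Inference for $\widetilde\beta$]\label{thm:ols}
Suppose that Assumption~\ref{as} and Condition~\ref{cond} hold, that $\widetilde\Lambda^{-1}$ and $\widetilde\gamma$ are bounded, and that $\liminf\var(v^\T\Psi)/n>0$. Then $\widehat\sigma_a=O_P(K)$ and
\[
n^{1/2}a^\T(\widehat\beta-\widetilde\beta)/\widehat\sigma_a\to N(0,1)\quad\text{in distribution}.
\]
\end{theorem}

We now verify Condition~\ref{cond}. For the rest of this section, $w$ and the law of $\tau_1$ are fixed, $O_1$ is bounded, and $\bar p\le1/2$.

\subsection{Inference with Neighborhood and Equilibrium Covariates}
Consider statistics $F_\psi=\sum_j\psi(O_j,\widehat Z_j)$. We take $\psi(o,z)$ to be twice continuously differentiable in $z$, with $\psi$ and these derivatives bounded by a fixed polynomial in $|z|$. The coordinates of $\Psi$ have this form.

\begin{theorem}[Arbitrary Neighborhood Covariates]\label{thm:local}
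Fix $k$. Let $\widehat Z_j$ be any function of $B_k(j)$ that is invariant under relabeling and bounded by a fixed polynomial in $|B_k(j)|$. If $\lambda_n\le n^{o(1)}$, then any finite collection of statistics $F_\psi$ satisfies Condition~\ref{cond}, with $K=n^{o(1)}$ and $\eps=n^{-1/2+o(1)}$. If $\lambda_n=O(1)$, then $K=O(1)$.
\end{theorem}

This covers subgraph counts, local transitivity, $k$-hop averages, threshold exposures and graph neural networks of fixed depth with fixed weights. The covariate need not be continuous in any sense.

The next class includes covariates that depend on the whole connected component. Let $P_{jl}=A_{jl}/(d_j\vee1)$, and let $\widehat Z_j$ be a subvector of the solution $H_j\in\mathbb R^m$ of
\begin{equation}\label{eq:equil}
H_j=\varphi\{X_j,(PH)_j\},\qquad j\in[n].
\end{equation}
We assume that $\varphi(x,\cdot)$ is twice continuously differentiable and $\theta$-Lipschitz in some norm, with $\theta<1$. Its second derivatives and $\varphi(x,0)$ are assumed bounded uniformly in $x$.

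The choice $\varphi(x,g)=(1-\theta)x+\theta g$ gives personalized PageRank smoothing of $X$. Neighborhood averages and smooth mean-aggregation networks of any fixed depth are also included: stack the layers, and give layer $\ell$ weight $c^\ell$ in the norm, with $c$ small.

\begin{theorem}[Equilibrium Covariates at Every Sparsity Level]\label{thm:equil}
Let $\widehat Z_j$ be defined by \eqref{eq:equil}, and suppose that $\inf_x\int w(x,y)\,dy>0$. For every sequence $\rho_n$, any finite collection of statistics $F_\psi$ satisfies Condition~\ref{cond} with $K=O(1)$.
\end{theorem}

\begin{remark}
The normal approximation does not require $X_j$ to be observed. Theorem~\ref{thm:equil} therefore also gives a central limit theorem for the full-population mean of a nonlinear equilibrium outcome at every sparsity level, provided its variance is of order $1/n$. The linear result of \cite{ll} needs logarithmic degree, although it allows heavier tails.
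\end{remark}

\begin{remark}
The logistic regression score, evaluated at a bounded projection parameter, is a vector of statistics $F_\psi$ with mean zero. When its covariance is nondegenerate, studentizing by the matrix version of \eqref{eq:euler} and inverting the score test gives asymptotically exact confidence regions.
\end{remark}

\subsection{Inference with Adjacency Spectral Embeddings}
Let $\Pi$ project onto the eigenvectors of $A$ whose eigenvalues exceed the $(q+1)$th largest in modulus. In the regression of $Y$ on $X$ and a $q$-dimensional spectral embedding, the coefficient of $X$ is $\widehat\Lambda^{-1}\widehat\gamma$, where now
\[
n\widehat\Lambda=\mathrm X^\T(I-\Pi)\mathrm X,\qquad n\widehat\gamma=\mathrm X^\T(I-\Pi)\mathrm Y .
\]
Define $\Psi$ and $\widetilde\beta$ from these quantities as before. They do not depend on the rotation of the embedding, and Theorem~\ref{thm:ols} applies without change. Let $|\mu_1|\ge|\mu_2|\ge\cdots$ order the eigenvalues of the integral operator with kernel $w$, which may have infinite rank.

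\begin{theorem}[Spectral Covariates]\label{thm:spec}
If $|\mu_q|>|\mu_{q+1}|$ and $\lambda_n=\omega(\log n)$, then Condition~\ref{cond} holds with $r=0$ and $K=O(1)$.
\end{theorem}

In this regime $J_E$ is negligible, so the node jackknife is also consistent. The analyst does not have to decide which regime applies.

\section{Limits of Inference under Finite Exchangeability}\label{sec:contagion}
Under Assumption~\ref{as}, deleting a node leaves the other responses unchanged. If responses spread along edges, the data remain finitely exchangeable, but $D_iF$ involves counterfactual responses. The next result shows that no other estimator can avoid this difficulty.

Fix $\lambda>0$, and let $s_i$ and $t_i$ be independent uniform signs. Join $i$ and $j$ with probability $2\lambda/n$ if $s_i=s_j$, and never otherwise. Under $P_0$, set $Y_i=s_i$, so that Assumption~\ref{as} holds. Under $P_1$, node $i$ adopts the common sign $s_j$ of its neighbors, and takes $Y_i=t_i$ if it has none.

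\begin{theorem}[Impossibility under One Step of Transmission]\label{thm:imp}
Under $P_0$, $n\var(\overline Y)=1$. Under $P_1$, $n^{1/2}\overline Y$ is asymptotically centered normal, and
\[
n\var(\overline Y)\to1+2\lambda e^{-\lambda}+\lambda(\lambda-1)e^{-2\lambda}>1 .
\]
Every function of $(A,Y)$ that converges in probability to $1$ under $P_0$ also does so under $P_1$. Hence no variance estimator is consistent under both models.
\end{theorem}

For example, when $\lambda=2$, a 95\% Wald interval whose standard error is consistent under Assumption~\ref{as} has limiting coverage of about 88\% under $P_1$. The confounding of homophily with contagion \cite{st} thus affects even the standard error of a mean.

\section{Discussion}
Under the sparse graphon model, correct standard errors require neither a diverging degree nor an estimate of the graphon. They can be read from the effects of deleting single nodes and single edges.

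The results have three limitations. They concern $\widetilde\beta$, and inference on the latent projection $\beta^*$ also requires a bias correction. They are theoretical: we report no numerical study, and $\widehat\sigma^2$ can be negative in small samples. Finally, Remark~\ref{rem:cycles} shows that the estimator is biased downward when short cycles carry much of the variance. A correction for strongly clustered networks is a natural next step.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}

Supplement~\ref{S1} proves the main theorem, beginning with a lemma on local functions. Supplement~\ref{S2} treats regression and the three covariate classes. Supplement~\ref{S3} proves the impossibility result. Constants $C$ are absolute in the proofs of Lemma~\ref{lem} and Theorem~\ref{thm:main}. Elsewhere they may depend on the fixed features of the model.

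\section{Proofs for Statistics with Local Influence}\label{S1}
\subsection{The Decomposition Indexed by Graphs}
Let $\sE_i$ integrate out $\tau_i$ and all $\eta_{ij}$, and let $\sE_e$ integrate out $\eta_e$. These are commuting orthogonal projections on $L^2$. Put $\Delta_i=I-\sE_i$ and $\Delta_e=I-\sE_e$. For a node set $\mathcal V$ and a set of pairs $\mathcal E$, write $\cR=(\mathcal V,\mathcal E)$ and
\[
g_\cR=\prod_{i\in\mathcal V}\Delta_i\prod_{i\notin\mathcal V}\sE_i\prod_{e\in\mathcal E}\Delta_e\prod_{e\notin\mathcal E}\sE_e\;g .
\]
Then $g=\sum_\cR g_\cR$ is an orthogonal decomposition, and $g_\emptyset=Eg$. Since $\sE_i\Delta_e=0$ for $i\in e$, only graphs $\cR$ contribute; they may have isolated nodes. The operators $\Delta_i$ and $\Delta_e$ retain the components that contain $i$ and $e$, respectively. Consequently
\begin{equation}\label{eq:chi}
\sum_i\Delta_ig-\sum_e\Delta_eg=\sum_\cR\chi(\cR)g_\cR,\qquad\chi(\cR)=|\mathcal V|-|\mathcal E| .
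\end{equation}

If $g_i$ does not involve node $i$, then $\Delta_ig=\Delta_i(g-g_i)$. This gives the Efron--Stein inequality
\begin{equation}\label{eq:ES}
\var(g)\le\sum_i\|\Delta_ig\|_2^2\le\sum_i\|g-g_i\|_2^2 .
\end{equation}
For a function $g$ of $(\tau,A)$, let $\partial_eg$ be its value with $A_e=1$ minus its value with $A_e=0$. Then
\begin{equation}\label{eq:edge}
D_eg=A_e\partial_eg,\qquad\Delta_eg=(A_e-p_e)\partial_eg,\qquad\|\Delta_eg\|_2^2=E\{(1-p_e)(D_eg)^2\}.
\end{equation}

\subsection{A Lemma for Local Functions}
On a rooted tree, deleting a node has the same effect at the root as deleting the edge to its parent. The following lemma turns this observation into an approximate operator identity.

\begin{lemma}[Cancellation of Nodes against Edges]\label{lem}
If $f$ is a function of $B_r(1)$ and $|f|\le M$, then
\[
\Bigl\|\sum_{c\ne1}\Delta_cf-\sum_e\Delta_ef\Bigr\|_2\le CMb^3n^{-1/2},\qquad\|\sE_1f-Ef\|_2\le CMbn^{-1/2}.
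\]
\end{lemma}

\begin{proof}
Both left sides vanish if $r=0$. Let $r\ge1$ and $M=1$. Write $B=B_r(1)$, and let $\mathcal C$ be the event that $B$ contains a cycle. Explore $B$ by breadth-first search, querying only pairs that have an undiscovered endpoint. Given $\tau$ and this search, each pair in $B$ outside the search tree is an edge with probability at most $\bar p$. Hence
\begin{equation}\label{eq:cyc}
E(|B|^4\ind_{\mathcal C})\le\bar p\,E|B|^6 .
\end{equation}

For $c\ne1$, let $I_c$ be the set of nodes within distance $r-1$ of node $1$ in $G-c$. Put $I_1=\emptyset$. The set $I_c$ lies in $B$ and does not involve node $c$. Let $n_c=\sum_{a\in I_c}A_{ac}$. Then $c\in B$ if and only if $n_c\ge1$, and $n_c\ge2$ implies $\mathcal C$.

If $n_c=1$, deleting the edge from $I_c$ to $c$ removes $c$ from the ball. Thus $D_cf=\sum_{a\in I_c}D_{ac}f$ whenever $n_c\le1$. By \eqref{eq:edge},
\begin{equation}\label{eq:split}
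D_cf=\sum_{a\in I_c}\Delta_{ac}f+v_c+R_c,\qquad v_c=\ind\{n_c=0\}\sum_{a\in I_c}p_{ac}\partial_{ac}f,
\end{equation}
where
\[
|R_c|\le3n_c\ind\{n_c\ge2\}+2\bar p|I_c|\ind\{n_c\ge1\}.
\]
Apply $\Delta_c$ to \eqref{eq:split}. It maps $D_cf$ to $\Delta_cf$ and leaves the first sum unchanged. For $e=ac$, put $m_e=\ind\{a\in I_c\}+\ind\{c\in I_a\}$. Summing over $c$ gives
\begin{equation}\label{eq:three}
\sum_{c\ne1}\Delta_cf-\sum_e\Delta_ef=\sum_e(m_e-1)\Delta_ef+\sum_{c\ne1}\Delta_cR_c+\sum_{c\ne1}\Delta_cv_c .
\end{equation}
We bound the three terms in turn.

\emph{First term.} We claim that $(m_e-1)\partial_ef\ne0$ only if both endpoints of $e$ lie within distance $r$ of node $1$ in $G-e$. This is clear if $m_e=2$. Suppose that $m_e=0$. Then neither endpoint lies within distance $r-1$, because a shortest path to the nearer endpoint would avoid the other. Adding $e$ therefore does not change the node set of the ball, and affects $f$ only if both endpoints are already in it. This proves the claim. If such a pair is an edge of $G$, then $\mathcal C$ holds. The first term is thus at most $|B|^2(\ind_{\mathcal C}+\bar p)$ in absolute value.

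\emph{Second term.} We have $\sum_c|R_c|\le3|B|^2(\ind_{\mathcal C}+\bar p)$. Under $\sE_c$, the variable $n_c$ is dominated by a binomial with parameters $|I_c|$ and $\bar p$. Hence $\sum_c\sE_c|R_c|\le5n\bar p^2|B|^2$.

\emph{Third term.} For $c\ne c'$,
\[
E(\Delta_cv_c\,\Delta_{c'}v_{c'})=E(\Delta_{c'}v_c\,\Delta_cv_{c'})\le\tfrac12\bigl(\|\Delta_{c'}v_c\|_2^2+\|\Delta_cv_{c'}\|_2^2\bigr).
\]
The bound $|v_c|\le2\bar p|B|$ also holds when $v_c$ is computed on $G-c'$. If $n_c=0$, adding an edge from $I_c$ to $c$ brings only nodes of $B_r(c)$ into the ball. So deleting $c'$ leaves $v_c$ unchanged unless $c'\in B\cup B_r(c)$. By H\"older's inequality and exchangeability,
\[
\Bigl\|\sum_{c\ne1}\Delta_cv_c\Bigr\|_2^2\le C\bar p^2\sum_{c\neq1}E\bigl\{|B|^2(|B|+|B_r(c)|)\bigr\}\le Cn\bar p^2E|B|^3 .
\]
Inserting these bounds and \eqref{eq:cyc} into \eqref{eq:three} proves the first assertion.

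For the second, $D_cf=0$ unless node $1$ has a neighbor within distance $r-1$ of $c$ in $G-1$. Thus $|\sE_1D_cf|\le2\bar p|B_r(c)|$. By \eqref{eq:ES}, $\var(\sE_1f)\le4n\bar p^2E|B|^2$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Dividing $F$ by $K$, we may assume that $K=1\le M$ and $\eps\le1$. Then $\sigma\le1$ by \eqref{eq:ES}. Let $f_i$ denote $f$ evaluated at root $i$, and let $\bar f=n^{-1}\sum_if_i$.

\emph{Step 1: components with $\chi\ne1$ are negligible.} Define
\[
\Theta=\frac1n\sum_{\cR\ne\emptyset}|\chi(\cR)-1|\,\|F_\cR\|_2^2 .
\]
For nonempty $\cR$, the integer $|\chi-1|$ is at most $|\mathcal V|+|\mathcal E|$. Therefore
\[
|\chi(\cR)-1|\le\sum_{i\in\mathcal V}\min\bigl[\{\chi(\cR)-1\}^2,\ 1+\deg_\cR(i)\bigr].
\]
If $\cR$ contains node $1$, then $F_\cR=(D_1F)_\cR=f_\cR+h_\cR$. By exchangeability,
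\[
\Theta\le2\sum_{\cR\ni1}\{\chi(\cR)-1\}^2\|f_\cR\|_2^2+2\sum_{\cR\ni1}\{1+\deg_\cR(1)\}\|h_\cR\|_2^2 .
\]
On components that contain node $1$, the operator in Lemma~\ref{lem} is multiplication by $\chi-1$. The first sum is therefore at most $CM^2b^6/n$. The second sum equals $\|\Delta_1h\|_2^2+\sum_j\|\Delta_{1j}h\|_2^2$, which is at most $\delta^2$ by \eqref{eq:edge}.

Put $a_V=\|\Delta_1F\|_2^2\le1$ and $a_E=n^{-1}\sum_e\|\Delta_eF\|_2^2$. By \eqref{eq:chi},
\begin{equation}\label{eq:theta}
|a_V-a_E-\sigma^2|\le\Theta\le C\eps^2 .
\end{equation}

\emph{Step 2: the mean of $J_E$.} By \eqref{eq:edge}, $(1-\bar p)EJ_E\le a_E\le EJ_E$. By \eqref{eq:theta}, $a_E\le C$. If $r=0$, then $D_{1j}F=D_{1j}h$, so $EJ_E\le\delta^2$. If $r\ge1$, then $n\bar p\le b\le n^{1/6}$, so $\bar p\le\min(\eps,2^{-5/6})$. In both cases
\begin{equation}\label{eq:JE}
EJ_E\le C,\qquad|EJ_E-a_E|\le\bar p\,EJ_E\le C\eps .
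\end{equation}

\emph{Step 3: concentration.} Define
\[
J_V^0=\frac1n\sum_i(f_i-\bar f)^2,\qquad J_E^0=\frac1{2n}\sum_i\sum_{j\neq i}(D_{ij}f_i)^2 .
\]
Note that $D_{ij}F=D_{ij}D_iF$. For each of the two jackknives, the triangle inequality in $\ell^2$ gives $\|J^{1/2}-(J^0)^{1/2}\|_2\le\delta$. Since $EJ\le C$, it follows that $E|J-J^0|\le C\delta$.

Each of $Mf_i$, $f_i^2$ and $\sum_j(D_{ij}f_i)^2$ is a function of $B_r(i)$ bounded by $4M^2|B_r(i)|$. Deleting node $k$ changes its sum over $i$ by at most $8M^2\sum_{i\in B_r(k)}|B_r(i)|$. The Cauchy--Schwarz inequality and the bound $xy^2\le x^3+y^3$ give
\[
\sum_k\Bigl(\sum_{i\in B_r(k)}|B_r(i)|\Bigr)^2\le\sum_k\sum_{i\in B_r(k)}\bigl(|B_r(k)|^3+|B_r(i)|^3\bigr)=2\sum_k|B_r(k)|^4 .
\]
By \eqref{eq:ES}, the standard deviations of $M\bar f$, $n^{-1}\sum_if_i^2$ and $J_E^0$ are at most $CM^2b^2n^{-1/2}\le C\eps$. Together with \eqref{eq:JE}, this gives
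\[
E|J_V-\var(f)|\le C\eps,\qquad E|J_E-a_E|\le C\eps .
\]
Next, $\|\Delta_1f\|_2^2=\var(f)-\var(\sE_1f)$ and $\|D_1F-f\|_2\le\delta$. By Lemma~\ref{lem}, the numbers $\var(f)$, $\var(D_1F)$ and $a_V$ differ by at most $C\eps$. Parts (a) and (b) now follow from \eqref{eq:theta} and \eqref{eq:JE}.

\emph{Step 4: normal approximation.} Let $W=n^{-1/2}(F-EF)$, and let $\phi$ satisfy $|\phi'|\le1$ and $|\phi''|\le1$. Since $\phi$ is $1$-Lipschitz,
\[
\sum_\cR(|\mathcal V|+|\mathcal E|)\|\phi(W)_\cR\|_2^2=\sum_i\|\Delta_i\phi(W)\|_2^2+\sum_e\|\Delta_e\phi(W)\|_2^2\le1+EJ_E .
\]
By \eqref{eq:chi} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:stein1}
\Bigl|E\{W\phi(W)\}-\sum_iE\{\Delta_iW\,\phi(W)\}+\sum_eE\{\Delta_eW\,\phi(W)\}\Bigr|\le C\Theta^{1/2}\le C\eps .
\end{equation}

Let $x$ be a node or a pair. The variable $W-n^{-1/2}D_xF$ does not depend on the variables integrated out by $\sE_x$. We may thus subtract $\phi(W-n^{-1/2}D_xF)$ from $\phi(W)$ in the corresponding expectation. Taylor's theorem gives
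\[
\bigl|E\{\Delta_xW\,\phi(W)\}-n^{-1}E\{\Delta_xF\,D_xF\,\phi'(W)\}\bigr|\le n^{-1}E\bigl[|\Delta_xF|\min\{2|D_xF|,\ n^{-1/2}(D_xF)^2\}\bigr].
\]
For $x=1$, splitting according to whether $|h|\le M$ shows that the minimum is at most $4M^2n^{-1/2}+4|h|$. The node remainders therefore total at most $C\eps$.

For a pair $e$, we have $\Delta_eF\,D_eF=(1-p_e)(D_eF)^2$. For $e=1j$, split according to whether $|D_{1j}h|\le2M$. The expression in square brackets is then at most $4Mn^{-1/2}(D_{1j}F)^2+8(D_{1j}h)^2$. By exchangeability and \eqref{eq:JE}, the edge remainders also total at most $C\eps$.

It remains to identify the leading terms. We have $\Delta_iF=D_iF-\sE_iD_iF$, and
\[
\|\sE_iD_iF-\overline D\|_2\le2\delta+\|\sE_if_i-Ef\|_2+\|\bar f-Ef\|_2\le C\eps .
\]
Hence $n^{-1}\sum_i\Delta_iF\,D_iF$ is within $C\eps$ of $J_V$ in $L^1$. By \eqref{eq:JE}, $n^{-1}\sum_e\Delta_eF\,D_eF$ is within $C\eps$ of $J_E$ in $L^1$. Combining these facts with \eqref{eq:stein1} and part (a),
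\begin{equation}\label{eq:stein2}
|E\{W\phi(W)\}-\sigma^2E\phi'(W)|\le C\eps .
\end{equation}

Stein's method \cite[Lemma 2.4]{cgs} bounds $d_W\{U,N(0,1)\}$ by the supremum of $|E\{g'(U)-Ug(U)\}|$ over functions $g$ with $|g'|\le1$ and $|g''|\le2$. Take $U=W/\sigma$, and apply \eqref{eq:stein2} to $\phi(x)=\sigma^2g(x/\sigma)/2$. This proves part (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $f$ be $E\{D_1F\mid B_r(1)\}$ truncated to $[-M,M]$. Then $\|h\|_3\le C$, and $\limsup_n\|h\|_1\to0$ as $r,M\to\infty$. By interpolation, the same limit holds for $\|h\|_{5/2}$. For $\bar p\le1/2$ and $e=1j$,
\[
E\{A_eh(G-e)^2\}=E\Bigl\{\frac{p_e}{1-p_e}(1-A_e)h^2\Bigr\}\le2\bar p\,E(h^2).
\]
Therefore
\[
E\sum_j(D_{1j}h)^2\le2E(d_1h^2)+4n\bar p\,E(h^2)\le C\|h\|_{5/2}^2 .
\]
The ball size is dominated by that of a branching process with $\mathrm{Bin}(n,\bar p)$ offspring. Applying Minkowski's inequality to each generation gives
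\begin{equation}\label{eq:ball}
\bigl\||B_r(1)|\bigr\|_k\le\{C_k(1+n\bar p)\}^{r}\qquad\text{for every }k\ge1 .
\end{equation}
Letting $r$ and $M$ grow slowly enough gives $\eps\to0$. The last assertion follows from Slutsky's lemma.
\end{proof}

\section{Proofs for Network-linked Regression}\label{S2}
\subsection{Proof of Theorem \ref{thm:ols}}
By \eqref{eq:ES}, $\widehat\Lambda-\widetilde\Lambda$ and $\widehat\gamma-\widetilde\gamma$ are $O_P(Kn^{-1/2})$. Hence $\widehat v-v=O_P(Kn^{-1/2})$. From $\widehat\beta-\widetilde\beta=\widehat\Lambda^{-1}(\widehat\gamma-\widehat\Lambda\widetilde\beta)$ we obtain
\[
n^{1/2}a^\T(\widehat\beta-\widetilde\beta)=n^{-1/2}v^\T\Psi+O_P(K^2n^{-1/2}).
\]
The statistic $v^\T\Psi$ has mean zero. Since $v$ is bounded, it has local influence with parameters $(r,CK,CM,C\delta)$, so Theorem~\ref{thm:main} applies to it.

The estimator \eqref{eq:euler} is a quadratic form in $v$. By part (a) and polarization, its matrix is $O_P(K^2)$. Replacing $v$ by $\widehat v$ therefore changes it by $O_P(K^3n^{-1/2})$. Since $K^3n^{-1/2}\le K\eps\to0$, Slutsky's lemma completes the proof. \qed

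\subsection{Proof of Theorem \ref{thm:local}}
We first record a truncation step. Suppose that a local function $f_0$ satisfies $|f_0|\le\zeta$. Suppose also that $\zeta$ does not increase when an edge is deleted, and that each of its moments is at most $n^{o(1)}$. Truncate $f_0$ at $M=n^\alpha$, with $\alpha>0$ fixed. Unless $\zeta>M$, the truncation error vanishes on $G$ and on every $G-e$. By Markov's inequality, its contribution to $\delta^2$ is at most
\[
CnE(\zeta^2\ind\{\zeta>M\})=o(n^{-2}).
\]

Deleting node $1$ changes the $j$th summand of $F_\psi$ only if $j\in B_k(1)$. So $D_1F_\psi$ is a function of $B_{2k}(1)$, bounded by $\zeta=C|B_{2k}(1)|^C$. By \eqref{eq:ball}, $K$, $b$ and the moments of $\zeta$ are $n^{o(1)}$, and they are bounded if $\lambda_n$ is. Truncation gives $\eps\le n^{-1/2+2\alpha+o(1)}$. Let $\alpha\to0$ slowly. \qed

\subsection{Proof of Theorem \ref{thm:equil}}
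Write $F=F_\psi$ and $g=PH$, and assume without loss of generality that $\theta\ge1/2$. For an array indexed by nodes, $|H|$ denotes the vector of norms $|H_j|$. Inequalities between vectors are entrywise, $e_i$ is a coordinate vector, and $\one$ is the vector of ones. By contraction, the $H_j$ are bounded uniformly over all graphs.

Put $u_j=1/(d_j\vee1)$. Since $u_j^{-1}P_{jl}$ is symmetric,
\begin{equation}\label{eq:rev}
\one^\T P^\ell e_i=u_i^{-1}(P^\ell u)_i\le d_i\vee1,\qquad\ell\ge0 .
\end{equation}
Also $\sum_iu_i^{-1}(P^\ell)_{ij}\le u_j^{-1}$. The Cauchy--Schwarz and Jensen inequalities give
\[
\sum_i(\one^\T P^\ell e_i)^2\le\Bigl(\sum_iu_i^{-3}\Bigr)^{1/2}\Bigl(\sum_iu_i^{-1}(P^\ell u^4)_i\Bigr)^{1/2}\le\Bigl(\sum_iu_i^{-3}\sum_ju_j^3\Bigr)^{1/2}.
\]
Given $\xi_1$, the degree $d_1$ is binomial with mean between $c\lambda_n$ and $C\lambda_n$. Thus $Eu_1^{-3}\le C(1+\lambda_n)^3$ and $Eu_1^3\le C(1+\lambda_n)^{-3}$. By exchangeability,
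\begin{equation}\label{eq:col}
\sup_\ell\|\one^\T P^\ell e_1\|_2\le C .
\end{equation}
For each $n$ we use one of two arguments.

\emph{Case 1: $\lambda_n\le\log^2n$.} Let $H^{(t)}$ be the $t$th iterate of \eqref{eq:equil} started from zero. Let $g^{(t)}=PH^{(t)}$, and let $F^{(t)}$ be the corresponding statistic. On every graph, $|H-H^{(t)}|\le C\theta^t\one$.

Use primes for the graph in which all edges at node $1$ have been removed. The absolute row sums of $P-P'$ are at most $2(I+P)e_1$. Hence
\[
|H-H'|\le\theta|g-g'|\le\theta P|H-H'|+C(I+P)e_1 .
\]
It follows that $|H-H'|$ and $|g-g'|$ are at most $Cy$, where $y=\sum_{\ell\geq0}\theta^\ell P^\ell e_1$. The same holds for the iterates. Therefore $|D_1F|$ and $|D_1F^{(t)}|$ are at most $C\one^\T y\le C(1+d_1)$, and \eqref{eq:col} gives $K=O(1)$.

A $\theta$-Lipschitz map with bounded second derivatives satisfies
\begin{equation}\label{eq:four}
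|\varphi(x)-\varphi(x')-\varphi(z)+\varphi(z')|\le\theta|x-x'-z+z'|+C|x-x'||x-z| .
\end{equation}
To see this, compare $\varphi(z')$ with $\varphi(x'+z-x)$. Put $\Omega_t=H-H'-H^{(t)}+H'^{(t)}$. Then
\[
g-g'-g^{(t)}+g'^{(t)}=P\Omega_t+(P-P')(H'-H'^{(t)}).
\]
By \eqref{eq:four}, $|\Omega_{t+1}|\le\theta P|\Omega_t|+C\theta^ty$. Also $|\Omega_0|\le Cy$. Iterating and using \eqref{eq:rev}, we get $\one^\T|\Omega_t|\le Ct\theta^t(1+d_1)$ for $t\ge1$.

Inequality \eqref{eq:four} also holds for $\psi$ on bounded sets, with $C$ in place of $\theta$. Thus, on every graph,
\[
|D_1F-D_1F^{(t)}|\le Ct\theta^t(1+d_1).
\]
Take $t=\lceil(\log n)^{1/2}\rceil$ and $r=2t$. Let $f$ be $D_1F^{(t)}$, which is a function of $B_r(1)$, truncated at $M=n^{1/10}$. By \eqref{eq:ball}, $b=n^{o(1)}$. The truncation step, with $\zeta=C(1+d_1)$, gives $\delta\le Ct\theta^t(1+\lambda_n)^{3/2}+o(1)\to0$. Hence $\eps\to0$.

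\emph{Case 2: $\lambda_n>\log^2n$.} By Chernoff's bound, all degrees lie in $[c\lambda_n,C\lambda_n]$ outside an event whose probability is smaller than every power of $n^{-1}$. This also holds conditionally on $\tau_1$. Since $|F|\le Cn$, we may ignore the exceptional event.

Fix $\theta'\in(\theta,1)$, and put $Q=(I-\theta'P)^{-1}P\ge P$. The entries of $Q$ are $O(1/\lambda_n)$. By \eqref{eq:rev}, $Q$ and $(I-\theta'P)^{-1}$ have bounded row and column sums.

Fix $i\ne k$. Give the nodes weights $s_l\in[0,1]$, equal to one except at $i$ and $k$. Solve \eqref{eq:equil} with
\[
P_{jl}(s)=\frac{A_{jl}s_l}{\sum_{l'}A_{jl'}s_{l'}}\le(1+C/\lambda_n)P_{jl},
\]
and put $F(s)=\sum_js_j\psi\{O_j,\widehat Z_j(s)\}$. Weight zero corresponds to deletion. By the implicit function theorem, the solution is twice continuously differentiable in $s$.

Write $\nabla_i$ for the derivative in $s_i$. Differentiate the identities $H_j=\varphi(X_j,g_j)$ and $g_j\sum_lA_{jl}s_l=\sum_lA_{jl}s_lH_l$. For large $n$, this gives $|\nabla_ig|\le\theta'P|\nabla_ig|+CPe_i$. So $|\nabla_iH|\le|\nabla_ig|\le CQe_i$, and $|D_iF|\le C$. Differentiating again,
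\[
|\nabla_i\nabla_kH_j|\le\theta'(P|\nabla_i\nabla_kH|)_j+C(Q_{ji}Q_{jk}+P_{ji}Q_{ik}+P_{jk}Q_{ki}).
\]
Solve this inequality, sum over $j$, and integrate $\nabla_i\nabla_kF(s)$ over $(s_i,s_k)$. We obtain
\[
|D_kD_iF|\le C(Q+Q^\T+Q^\T Q)_{ik}.
\]
The matrix on the right has entries $O(1/\lambda_n)$ and bounded row sums. Hence $\sum_{k\ne1}\|D_kD_1F\|_2^2\le C/\lambda_n$.

Take $r=0$ and $f=E(D_1F\mid\tau_1)$, which is bounded. Every nonzero component of $h$ contains a node $k\ne1$, so $\|h\|_2^2\le\sum_{k\ne1}\|\Delta_kh\|_2^2$. By \eqref{eq:edge}, $E(D_{1k}h)^2\le2\|\Delta_{1k}h\|_2^2\le2\|\Delta_kh\|_2^2$. Finally, $\|\Delta_kh\|_2\le\|D_kD_1F\|_2$. Thus $\delta^2\le C/\lambda_n$ and $\eps\to0$. \qed

\subsection{Proof of Theorem \ref{thm:spec}}
Let $\mathrm O$ be the matrix with rows $O_i^\T$. Since $\mathrm O^\T\mathrm O$ is a sum of bounded independent terms, it suffices to treat $F=\mathrm O^\T\Pi\mathrm O$. Let $\mathcal W$ be the integral operator of $w$. Let $\Gamma$ be the positively oriented boundary of an annulus centered at zero, with inner radius strictly between $|\mu_{q+1}|$ and $|\mu_q|$ and outer radius $|\mu_1|+1$.

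\emph{Step 1: a spectral gap.} Consider the network induced on $k$ fixed nodes, where $n-\log n-2\le k\le n$. Call it \emph{good} if its degrees are at most $C\lambda_n$ and the spectrum of $A/\lambda_n$ is at distance at least $c$ from $\Gamma$, with $q$ eigenvalues in the annulus and the rest inside the inner circle.

For suitable constants, the probability that it is not good is smaller than every power of $n^{-1}$. The degree bound follows from Chernoff's inequality. The matrix Bernstein inequality \cite{tropp} gives
\[
\pr\{\|A-E(A\mid\tau)\|_{\rm op}>t\}\le2n\exp\{-t^2/(2n\bar p+2t/3)\},
\]
and we take $t$ to be a small multiple of $\lambda_n$. To locate the spectrum of $E(A\mid\tau)/\lambda_n$, approximate $w$ in $L^2$ by a step function. By Hoeffding's inequality for U-statistics, the resulting matrix error is small in Frobenius norm, outside an exponentially unlikely event. The eigenvalues of the step matrix are continuous in the block proportions, which also concentrate exponentially. Weyl's inequality proves the claim.

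Since $|F|\le Cn$, we may ignore networks that are not good. Deleting an edge moves the spectrum by at most $1/\lambda_n$, so it preserves the gap.

\emph{Step 2: rows of the resolvent.} For $z\in\Gamma$, let $R=(z-A/\lambda_n)^{-1}$, and let $U_i^\T$ be the $i$th row of $R\mathrm O$. Use primes for $G-1$. Let $a=(A_{1j}/\lambda_n)_{j\ne1}$, so that $|a|^2\le C/\lambda_n$. The Schur complement formulas give
\begin{gather}
U_1=R_{11}\Bigl(O_1+\sum_{j\ne1}a_jU_j'\Bigr),\qquad R_{11}^{-1}=z-a^\T R'a=z+O(1/\lambda_n),\label{eq:schur1}\\
\mathrm O^\T R\mathrm O-\mathrm O'^\T R'\mathrm O'=R_{11}^{-1}U_1U_1^\T.\label{eq:schur2}
\end{gather}

Let $m_k$ be the sixth moment of $|U_1|$ on the good event, for the network with $k$ nodes. Rosenthal's inequality states that $E(\sum_jZ_j)^6\le C\{(\sum_jEZ_j)^6+\sum_jEZ_j^6\}$ for independent nonnegative $Z_j$. Apply it to $Z_j=a_j|U_j'|$, conditionally on $\tau$ and $G-1$. On the good event, $n^{-1}\sum_j|U_j'|^2\le C$. Thus \eqref{eq:schur1} gives
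\[
m_k\le C+C\lambda_n^{-5}m_{k-1}.
\]
Iterate this $\lceil\log n\rceil$ times and use the trivial bound $m_k\le Cn^3$. We find that $m_n\le C$, uniformly in $z$.

Next, let $\nu(\xi_1)=E(O_1\mid\xi_1)$, and define
\[
u_z(\tau_1)=z^{-1}\bigl[O_1+\{\mathcal W(z-\mathcal W)^{-1}\nu\}(\xi_1)\bigr].
\]
This function is bounded, because $\mathcal W$ maps $L^2$ boundedly into $L^\infty$. It satisfies
\[
zu_z(\tau_1)-E\{w(\xi_1,\xi_2)u_z(\tau_2)\mid\tau_1\}=O_1 .
\]
Let $\mathrm u$ have rows $u_z(\tau_i)^\T$. Given $\tau_i$, the variables $A_{ij}u_z(\tau_j)$ are i.i.d. So each row of $(z-A/\lambda_n)\mathrm u-\mathrm O$ has second moment $O(1/\lambda_n)$. Multiplying by $R$ and using exchangeability, we see that $U_1-u_z(\tau_1)\to0$ in $L^2$ on the good event. Since $m_n\le C$, the convergence also holds in $L^4$, uniformly in $z$.

\emph{Step 3: the influences.} We have $\Pi=(2\pi\mathrm i)^{-1}\oint_\Gamma R\,dz$. By \eqref{eq:schur1} and \eqref{eq:schur2}, $D_1F-f\to0$ in $L^2$, where
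\[
f=\frac1{2\pi\mathrm i}\oint_\Gamma z\,u_z(\tau_1)u_z(\tau_1)^\T dz
\]
is a bounded function of $\tau_1$.

Deleting an edge $ij$ changes $A/\lambda_n$ by $(e_ie_j^\T+e_je_i^\T)/\lambda_n$. By the resolvent identity, each $U_l$ then changes by at most $C(|U_i|+|U_j|)/\lambda_n$. A second use of the identity gives
\[
|D_{ij}F|\le C\lambda_n^{-1}\oint_\Gamma(|U_i|^2+|U_j|^2)\,|dz| .
\]
The degrees are at most $C\lambda_n$, so exchangeability and the bound on $m_n$ give $E\sum_j|D_{1j}F|^2\le C/\lambda_n$. Hence $\delta\to0$, with $r=0$ and with $K$ and $M$ bounded. \qed

\section{Proof for Section \ref{sec:contagion}}\label{S3}
\begin{proof}[Proof of Theorem \ref{thm:imp}]
The variance under $P_0$ is immediate. Under $P_1$, regard $F=\sum_iY_i$ as a function of the graph and the latent marks $(s_i,t_i)$. Its influence is a function of $B_2(1)$, bounded by $1+2d_1$. Corollary~\ref{cor} therefore applies, and we compute the variance from Theorem~\ref{thm:main}(b). By symmetry, $EF=ED_1F=0$.

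Put $x=e^{-\lambda}$. Let $S$ be the sum of $1-s_1t_j$ over the neighbors $j$ of node $1$ that have degree one. Then $(D_1F)^2=(1+S)^2$. The number of summands converges, with its moments, to a Poisson variable with mean $\lambda x$. The summands are independent, with mean $1$ and second moment $2$. Hence
\[
\var(D_1F)\to1+4\lambda x+\lambda^2x^2 .
\]
For an edge $1j$,
\[
s_1D_{1j}F=(1-s_1t_1)\ind\{d_1=1\}+(1-s_1t_j)\ind\{d_j=1\}.
\]
Thus $\frac12E\sum_j(D_{1j}F)^2\to2\lambda x+\lambda x^2$. The difference of the two limits is the stated variance.

It remains to compare the laws of $(A,Y)$. The graph and the responses of non-isolated nodes have the same joint law under both models. Condition on them. Under $P_1$, the remaining responses are uniform signs. Under $P_0$, their conditional probability is proportional to $(1-2\lambda/n)^{N}$, where $N=(n^2+F^2)/4-n/2$ is the number of pairs with equal responses. Therefore
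\[
\frac{dP_0}{dP_1}=\frac{(1-2\lambda/n)^{F^2/4}}{E_{P_1}\{(1-2\lambda/n)^{F^2/4}\mid A,\ (Y_i)_{d_i>0}\}}\ge(1-2\lambda/n)^{F^2/4}.
\]
For any events $\mathcal A_n$, any $L>0$ and all large $n$, it follows that
\[
P_1(\mathcal A_n)\le P_1(F^2>Ln)+e^{\lambda L}P_0(\mathcal A_n).
\]
Since $F^2/n$ is tight under $P_1$, $P_0(\mathcal A_n)\to0$ implies $P_1(\mathcal A_n)\to0$. Apply this to the events on which the estimator differs from $1$ by more than a fixed amount.
\end{proof}

\end{document}
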